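# A Note on the Smoothness Needed to Sample a Generalized Locally Toeplitz Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Locally Toeplitz (GLT) sequences describe the spectra of matrices arising from discretized differential equations. Kiran Kumar and Sarathkumar introduced GLT operators, whose symbols fill $L^2([0,1]\times[-\pi,\pi])$, and showed that a Riemann integrable coefficient sampled at the rationals gives such an operator. In this article we study how far Riemann integrability can be relaxed when an $L^2$ symbol is sampled on translates of the rationals. Suppose that the Fourier coefficients of the symbol are square summable with weight $\exp(c\log|j|/\log\log|j|)$, where $j$ is the frequency in the space variable. For $c=0.24$, almost every translate gives a GLT operator with the expected symbol. For $c=0.19$, we construct an indicator function for which no translate does. This determines the critical weight up to the constant in the exponent. The same two constants hold for almost everywhere convergence of Riemann sums of bounded functions, where the classical argument of Marcinkiewicz and Salem requires $c>\log 2$. As an application, we show that the known formula for computing the symbol holds for almost every translate when $c=0.24$ and the symbol is bounded. For an unbounded symbol it can diverge when $c=0.28$, although the operator is GLT.

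**Key words.** Generalized Locally Toeplitz operator; Riemann sums; maximal inequality; divisor function.

**AMS subject classifications.** 47B35, 15B05, 42B25, 26A42.

## 1. Introduction

Discretizing a linear differential equation produces linear systems $A_nu_n=f_n$ of growing size, and the performance of iterative solvers depends on how the eigenvalues of $A_n$ are distributed. The coefficients of the equation usually enter $A_n$ through their values on a grid. For the problem $-(au')'=f$ with continuous $a$, central differences give matrices whose eigenvalues are distributed as $a(x)(2-2\cos\theta)$. This function makes sense for every measurable $a$, so it is natural to ask how rough $a$ may be.

The standard tool for such computations is the theory of GLT sequences, which grew out of the work of Tilli [14] and Serra-Capizzano [13] and is presented in [5]. Barbarino [1] proved that every measurable function is the symbol of a GLT sequence. Kiran Kumar and Sarathkumar [9] gave an operator version of the theory, with symbols in $L^2$. Their basic examples are built from the values of a coefficient at the rationals, and they prove the GLT property for Riemann integrable coefficients [9, Theorems 3.5 and 4.8]. They also sample the unbounded coefficient $x^{-1/4}$ [9, Remark 4.12].

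An element of $L^2$ has no values at the rationals. It does have well-defined values on $t+\mathbb Q$ for almost every $t$, and we ask when these values give a GLT operator. The truncations in [9] use every uniform grid, so the question is tied to the Riemann sums
$$R_ma(t)=\frac1m\sum_{i=1}^m a\Big(t+\frac im\Big).$$

Jessen [7] proved that these converge almost everywhere along divisibility chains. Rudin [12] showed that the full sequence can diverge for a bounded function. Dubins and Pitman [4] and Karagulyan [8] studied subsequences by treating distinct primes as independent coordinates, a viewpoint that we borrow. Marcinkiewicz and Salem [10] proved convergence under an $L^2$ Hölder condition. Their argument works whenever $\sum_{j\ne0}|\hat a(j)|^2d(j)<\infty$, where $d$ is the divisor function, and hence whenever
$$\sum_{|j|\ge16}|\hat a(j)|^2\exp\Big(c\,\frac{\log|j|}{\log\log|j|}\Big)<\infty \tag{1.1}$$
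with $c>\log2=0.693\ldots$; see the survey [11]. For the related averages of $a(kx)$, the optimal weight was identified by Berkes and Weber [3]. For Riemann sums we know of no earlier counterexample satisfying (1.1) with a positive $c$, and of no earlier convergence theorem for bounded functions under (1.1) with $c<\log2$.

We obtain both, and we show that the critical constant for the GLT property lies between $0.190$ and $0.238$. Its exact value remains open. Section 2 collects the preliminaries. In section 3 we prove a maximal inequality that improves on the divisor bound, and we construct two counterexamples. Section 4 turns these results into statements on GLT operators. In section 5 we apply them to the symbol formula and the finite difference matrices of [9].

## 2. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$, $D=[0,1]\times[-\pi,\pi]$ and $X=L^2[-\pi,\pi]$. Lebesgue measure on $\mathbb T$, $[-\pi,\pi]$ and $D$ is normalized to have mass one. We regard $\kappa\in L^2(D)$ as a function from $\mathbb T$ to $X$, and we put $\kappa^t(x)=\kappa(x+t)$. The norms of $X$ and $L^2(D)$ are written $\|\cdot\|$ and $\|\cdot\|_2$. Scalar functions on $\mathbb T$ are identified with symbols independent of $\theta$.

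**Definition 2.1.** Let $A_n$ be matrices of order $n$. We write $\{A_n\}_n\sim_\sigma\kappa$ if
$$\frac1n\sum_{i=1}^n\varphi(\sigma_i(A_n))\to\int_D\varphi(|\kappa|)\qquad\text{for all }\varphi\in C_c(\mathbb R).$$
The relation $\sim_\lambda$ is defined in the same way, with eigenvalues and $\kappa$ in place of singular values and $|\kappa|$.

The sequences $\{A_{n,\nu}\}_n$ form an *approximating class of sequences* (a.c.s.) for $\{A_n\}_n$ if there are $\varepsilon_\nu\to0$ with the following property. For each $\nu$ and all large $n$, the difference $A_n-A_{n,\nu}$ is the sum of a matrix of rank at most $\varepsilon_\nu n$ and a matrix of norm at most $\varepsilon_\nu$.

We need two properties of GLT sequences.

**Theorem 2.2** ([5]).

1. If $\{A_n\}_n\sim_{GLT}\kappa$, then $\{A_n\}_n\sim_\sigma\kappa$. If the $A_n$ are Hermitian, then also $\{A_n\}_n\sim_\lambda\kappa$.
2. If the sequences $\{A_{n,\nu}\}_n\sim_{GLT}\kappa_\nu$ form an a.c.s. for $\{A_n\}_n$, and $\kappa_\nu\to\kappa$ in measure, then $\{A_n\}_n\sim_{GLT}\kappa$.

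We now recall the setting of [9]. Let $I=(0,1]\cap\mathbb Q$, and let $\mathcal H^2=\bigoplus_{l\in I}H^2$ be a sum of copies of the Hardy space. For $r\ge0$, the basis vector $e_{l,r}$ is $e^{ir\theta}$ in the summand $l$. Given $n$, put
$$m=\lfloor\sqrt n\rfloor,\qquad K=\lfloor n/m\rfloor,\qquad B_n=\{e_{i/m,\,r}:1\le i\le m,\ 0\le r<K\}.$$
Note that $mK/n\to1$. The *truncation* $T_n$ of an operator $T$ is its matrix on $B_n$, ordered lexicographically and padded with zeros to order $n$.

The *sampled operator* $T_\kappa$ acts on the summand $l$ as the Toeplitz operator with symbol $\kappa(l)$. Thus $T_\kappa e_{l,r}$ is the projection of $\kappa(l)e^{ir\theta}$ onto that summand, and
$$\|T_\kappa e_{l,r}\|\le\|\kappa(l)\|.\tag{2.1}$$
The symbols $a(x)f(\theta)$ and $e^{2\pi ijx}e^{ik\theta}$ give the operators $T_{af}$ and $T_{jk}$ of [9]. Changing $\kappa$ on a null set leaves $T_{\kappa^t}$ unchanged for almost every $t$.

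**Definition 2.3** ([9]). For an operator $T$ whose domain contains the basis, let
$$Q(T)=\inf\ \limsup_{n\to\infty}\Big(\frac1n\sum_{e\in C_n}\|Te\|^2\Big)^{1/2},$$
where the infimum is over all $C_n\subset B_n$ with $\#(B_n\setminus C_n)=o(n)$. We call $T$ a *GLT operator with symbol* $\kappa$, and write $T\sim_{GLT}\kappa$, if there are trigonometric polynomials $\zeta_\nu\to\kappa$ in $L^2(D)$ with $Q(T-T_{\zeta_\nu})\to0$.

The condition $o(n)$ is the one used in the proofs of [9]. The next lemma is Theorem 3.9 of that paper.

**Lemma 2.4.** If $T\sim_{GLT}\kappa$, then $\{T_n\}_n\sim_{GLT}\kappa$.

*Proof.* For a trigonometric polynomial $\zeta$, the truncations of $T_\zeta$ form a GLT sequence with symbol $\zeta$ [2]. Suppose that $Q(T-T_\zeta)<\varepsilon$. After $o(n)$ columns are deleted, the difference of the truncations has Frobenius norm at most $\varepsilon\sqrt n$ for large $n$. It then has at most $\varepsilon n$ singular values above $\sqrt\varepsilon$. Theorem 2.2(2) applies. ∎

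Put $L(y)=\log|y|/\log\log|y|$ for $|y|\ge16$, and $L(y)=L(16)$ otherwise. The function $L$ is nondecreasing in $|y|$, and
$$L(uy)\le L(y)+\log u\qquad(u\ge1).\tag{2.2}$$

**Definition 2.5.** For $c>0$, let $W_c$ be the space of all $\kappa\in L^2(D)$ with
$$\|\kappa\|_{W_c}^2=\sum_{j\in\mathbb Z}\|\hat\kappa(j)\|^2e^{cL(j)}<\infty,\qquad \hat\kappa(j)=\int_{\mathbb T}\kappa(x)e^{-2\pi ijx}\,dx.$$

No smoothness in $\theta$ is required, and any positive Sobolev smoothness in $x$ is enough.

Let $\omega(m)$ be the number of distinct prime factors of $m$. For $j\neq0$, put $d_z(j)=\sum_{m\mid j}z^{\omega(m)}$, so that $d_1=d$. The following is Wigert's bound, with its usual proof [6, Theorem 317].

**Lemma 2.6.** If $0<z\le1$ and $c>\log(1+z)$, then $d_z(j)\le Ce^{cL(j)}$ for all $j\ne0$.

*Proof.* For large $j=\prod p^{b_p}$ we have $d_z(j)=\prod(1+zb_p)$. Let $Y=\log j/(\log\log j)^3$. The primes $p\le Y$ contribute at most $(1+\log_2j)^Y=e^{o(L(j))}$. For the other primes, use $1+zb\le(1+z)^b$ and $\sum_{p>Y}b_p\le\log j/\log Y=(1+o(1))L(j)$. ∎

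**Lemma 2.7.** Let $\phi:\mathbb T\to[0,\Lambda]$ be a step function with at most $J$ break points. For $0<c\le1/2$ and $N\ge1$,
$$\|\phi\|_{W_c}^2\le e^{cL(N)}\big(\|\phi\|_2^2+\Lambda^2J/N\big).$$

*Proof.* For every $a\in L^2(\mathbb T)$, Parseval's identity gives
$$\sum_{N<|j|\le2N}|\hat a(j)|^2\le\tfrac12\|a^{1/(4N)}-a\|_2^2.\tag{2.3}$$
Also $\|\phi^\delta-\phi\|_2^2\le\Lambda^2J\delta$ for $\delta>0$. By (2.2), the block $2^iN<|j|\le2^{i+1}N$ therefore contributes at most
$$2^{(i+1)/2}e^{cL(N)}\,\frac{\Lambda^2J}{8\cdot2^iN}.$$
Sum over $i\ge0$ and add the frequencies $|j|\le N$. ∎

## 3. Estimates for Riemann sums

The operator $R_m$ is the orthogonal projection onto the frequencies divisible by $m$. In particular, $R_mR_{m'}=R_{mm'}$ when $m$ and $m'$ are coprime.

### 3.1. The divisor bound

We start with the classical estimate.

**Theorem 3.1** (cf. [10, 11]). If $a\in W_c$ is scalar and $c>\log2$, then $R_ma\to\int a$ almost everywhere.

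*Proof.* We have $\sum_m\|R_ma-\int a\|_2^2=\sum_{j\ne0}d(j)|\hat a(j)|^2$, which is finite by Lemma 2.6. ∎

**Advantages:**

- The function need not be bounded.
- Every Sobolev class of positive order is covered.

**Disadvantages:**

- Each of the $d(j)$ grids that retain the frequency $j$ is counted with full weight.
- The estimate controls the mean of the samples. The GLT property tolerates a few very large samples, and the estimate cannot take advantage of this.

### 3.2. A maximal inequality for power means

We replace arithmetic means by power means with a small exponent. The next lemma will allow each prime to be counted with weight $9/34$ instead of $1$. Put
$$\gamma=\tfrac9{34},\qquad\Psi_\lambda(y)=(y-\lambda)_+^2.$$

**Lemma 3.2.** There is $\alpha\in(0,\frac12]$ with the following property. Let $u\ge0$ be a random variable with finitely many values, and let $G=(\mathbb Eu^\alpha)^{1/\alpha}$. Then, for every $\lambda>0$,
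$$\mathbb E\big(\Psi_\lambda(G)-\Psi_\lambda(u)\big)_+\le\min\big\{\gamma\Psi_{\lambda/2}(\mathbb Eu),\ \Psi_\lambda(\mathbb Eu)\big\}.$$

*Proof.* The convex functions
$$0.6y-1.235\log y\qquad\text{and}\qquad y^2-1+0.6y-1.235\log y$$
attain their minima on $(0,\infty)$ at $y=247/120$ and $y=13/20$, respectively. The minima are $0.3434\ldots$ and $0.3445\ldots$. Hence
$$(1-y^2)_+<0.6y-0.34-1.235\log y\qquad(y>0).$$
For $0<\alpha\le\frac12$, let $Z_\alpha$ be the set of $y\ge0$ at which the inequality
$$(1-y^2)_+<0.6y-0.34-1.235\,\frac{y^\alpha-1}{\alpha}\tag{3.1}$$
fails. Each $Z_\alpha$ is compact and does not contain $0$. As $\alpha\downarrow0$, the quotient $(y^\alpha-1)/\alpha$ decreases to $\log y$. So the sets $Z_\alpha$ shrink and have empty intersection, and one of them is empty. Fix such an $\alpha$.

If $G\le\lambda$, there is nothing to prove. Assume $G>\lambda$, and put $\mu=\mathbb Eu\ge G$. The second bound follows from $\Psi_\lambda(G)\le\Psi_\lambda(\mu)$.

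For the first bound, substitute $y=u/G$ in (3.1) and take expectations. The last term has mean zero, so
$$\mathbb E(G^2-u^2)_+\le0.6\mu G-0.34G^2\le\gamma\mu^2.$$
If $0\le y\le G$ and $y'=\max(y,\lambda)$, then
$$\Psi_\lambda(G)-\Psi_\lambda(y)=(G-y')(G+y'-2\lambda)\le\Big(1-\frac\lambda G\Big)(G^2-y^2).$$
Therefore the expectation in the statement is at most
$$\Big(1-\frac\lambda G\Big)\gamma\mu^2\le\gamma\mu(\mu-\lambda)\le\gamma(\mu-\lambda/2)^2.\qquad∎$$

We keep this $\alpha$ from now on. For continuous $g\ge0$, put $G_mg=(R_m(g^\alpha))^{1/\alpha}$. For coprime $m$ and $m'$ we have $G_{mm'}=G_mG_{m'}$. Since $\alpha<1$, the power mean is concave, and therefore
$$R_{m'}G_mg\le G_mR_{m'}g.\tag{3.2}$$

The next theorem applies Lemma 3.2 one prime at a time. The first $s$ primes of a grid use the first bound of the lemma, and the others use the second.

**Theorem 3.3.** Let $g\ge0$ be continuous, $\lambda>0$, and $s\ge0$ an integer. If $\int g\le2^{-s}\lambda$, then
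$$\int\Psi_\lambda\Big(\sup_mG_mg\Big)\le\sum_{j\ne0}\big(d_\gamma(j)+\gamma^sd(j)\big)|\hat g(j)|^2.$$

*Proof.* Put $M_qg=\max_{m\mid q}G_mg$. We first prove that, for all $g$, $\lambda$ and $s$, with no condition on $\int g$,
$$\int\Psi_\lambda(M_qg)\le\sum_{m\mid q}\gamma^{\min(\omega(m),s)}\int\Psi_{2^{-s}\lambda}(R_mg).\tag{3.3}$$
We use induction on $\omega(q)$. The case $q=1$ is clear.

Let $q=p^\beta q'$ with $p$ prime and $p\nmid q'$. For $1\le b\le\beta$, define
$$V_b=\max_{m\mid q'}G_{p^b}G_mg,\qquad\Delta_b=\big(\Psi_\lambda(V_b)-\Psi_\lambda(M_{q'}g)\big)_+.$$
Since $M_qg$ is the largest of $M_{q'}g,V_1,\dots,V_\beta$, we have
$$\Psi_\lambda(M_qg)\le\Psi_\lambda(M_{q'}g)+\sum_{b=1}^\beta\Delta_b.\tag{3.4}$$

Fix $b$ and $t$, and choose $m\mid q'$ attaining $V_b(t)$. Regard $u=G_mg$ as a random variable on the coset $t+p^{-b}\mathbb Z$ in $\mathbb T$, with the uniform measure. On this coset $V_b$ is the constant $(\mathbb Eu^\alpha)^{1/\alpha}$, and $M_{q'}g\ge u$. By (3.2), $\mathbb Eu\le M_{q'}R_{p^b}g(t)$. So Lemma 3.2 gives
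$$R_{p^b}\Delta_b(t)\le\min\big\{\gamma\Psi_{\lambda/2}(M_{q'}R_{p^b}g(t)),\ \Psi_\lambda(M_{q'}R_{p^b}g(t))\big\}.$$

Integrate in $t$. If $s\ge1$, take the first bound and apply the induction hypothesis to $(R_{p^b}g,\lambda/2,s-1)$. If $s=0$, take the second bound and apply it to $(R_{p^b}g,\lambda,0)$. In both cases,
$$\int\Delta_b\le\sum_{m\mid q'}\gamma^{\min(\omega(p^bm),s)}\int\Psi_{2^{-s}\lambda}(R_{p^bm}g).$$
Together with (3.4) and the induction hypothesis for $(g,\lambda,s)$, this proves (3.3).

Now suppose that $\int g\le2^{-s}\lambda$. Then
$$\int\Psi_{2^{-s}\lambda}(R_mg)\le\Big\|R_mg-\int g\Big\|_2^2=\sum_{j\ne0,\ m\mid j}|\hat g(j)|^2.$$
Insert this in (3.3) and use $\gamma^{\min(\omega(m),s)}\le\gamma^{\omega(m)}+\gamma^s$. Letting $q$ run through the factorials, we conclude by monotone convergence. ∎

A suitable choice of $s$ gives the estimate that we need.

**Theorem 3.4.** There is an absolute constant $C$ such that, for every $X$-valued trigonometric polynomial $h$ of degree at most $N$, where $N\ge1$, and every $\lambda>0$,
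$$\Big|\Big\{t:\sup_mR_m(\|h\|^\alpha)(t)>3\lambda^\alpha\Big\}\Big|\le C\lambda^{-2}e^{0.238L(N)}\|h\|_2^2.$$

*Proof.* We may assume that $\lambda^{-2}e^{0.238L(N)}\|h\|_2^2\le1$. Let $g=(\|h\|-\lambda)_+$. This function is Lipschitz, with $g\le\|h\|$ and $|g'|\le\|h'\|$ almost everywhere. Hence
$$\sum_j\Big(1+\frac{j^2}{N^2}\Big)|\hat g(j)|^2\le2\|h\|_2^2.\tag{3.5}$$

Take $s=\lfloor0.343L(N)\rfloor$. Since $g\le\|h\|^2/\lambda$ and $0.343\log2<0.238$, we have
$$\int g\le\lambda e^{-0.238L(N)}\le2^{-s}\lambda.$$
So Theorem 3.3 applies.

We have $\log(1+\gamma)=0.2348\ldots$ and $0.343\log(1/\gamma)=0.45589\ldots$. By Lemma 2.6,
$$d_\gamma(j)\le Ce^{0.238L(j)},\qquad\gamma^sd(j)\le Ce^{0.6938L(j)-0.4558L(N)}.$$
Using monotonicity for $|j|\le N$ and (2.2) for $|j|>N$, we obtain
$$d_\gamma(j)+\gamma^sd(j)\le C\Big(1+\frac{j^2}{N^2}\Big)e^{0.238L(N)}.$$
By Theorem 3.3 and (3.5), the set where $\sup_mG_mg>2\lambda$ has measure at most $C\lambda^{-2}e^{0.238L(N)}\|h\|_2^2$. Outside this set,
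$$R_m(\|h\|^\alpha)\le\lambda^\alpha+R_m(g^\alpha)\le3\lambda^\alpha\qquad\text{for all }m.\qquad∎$$

The next theorem says that, on almost every translate, the samples of a symbol in $W_c$ have the right distribution once $c>0.238$.

**Theorem 3.5.** Let $\kappa\in W_c$ with $c>0.238$, and let $\kappa_\nu$ be its Fourier sum over $|j|\le2^\nu$. For almost every $t$, the following hold.

1. $\sup_mR_m(\|\kappa-\kappa_\nu\|^\alpha)(t)\to0$ as $\nu\to\infty$.
2. For every bounded, uniformly continuous $\Phi:\mathbb T\times X\to\mathbb C$,
$$R_m[\Phi(\cdot,\kappa(\cdot))](t)\to\int_{\mathbb T}\Phi(x,\kappa(x))\,dx\qquad(m\to\infty).$$

In particular, the Riemann sums of a bounded scalar function in $W_c$ converge almost everywhere to its integral.

*Proof.* Put $h_\nu=\kappa_{\nu+1}-\kappa_\nu$. Then $\|h_\nu\|_2^2\le e^{-cL(2^\nu)}\|\kappa\|_{W_c}^2$. Since $L(2^\nu)\sim\nu\log2/\log\nu$, we have $\sum\|h_\nu\|_2<\infty$. Hence $\kappa_\nu\to\kappa$ almost everywhere. For almost every $t$, this convergence holds at all points of $t+\mathbb Q$.

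Apply Theorem 3.4 to $h_\nu$ with $\lambda=\nu^{-2/\alpha}$. Outside a set of measure $O(\nu^{4/\alpha}e^{-(c-0.238)L(2^\nu)})$, we get
$$\sup_mR_m(\|h_\nu\|^\alpha)\le3\nu^{-2}.$$
These measures are summable. By the Borel–Cantelli lemma and the subadditivity of $y^\alpha$, for almost every $t$ and all large $\nu$,
$$\sup_mR_m(\|\kappa-\kappa_\nu\|^\alpha)(t)\le3\sum_{i\ge\nu}i^{-2}.$$
This proves (1).

Fix such a $t$. For every $\varepsilon>0$ there is $C_\varepsilon$ with
$$|\Phi(x,\xi)-\Phi(x,\eta)|\le\varepsilon+C_\varepsilon\|\xi-\eta\|^\alpha.$$
So, for large $\nu$, replacing $\kappa$ by $\kappa_\nu$ changes each side of (2) by at most $2\varepsilon$, uniformly in $m$. For the continuous function $\kappa_\nu$, statement (2) is clear. This proves (2).

For the last assertion, take $\Phi(x,\xi)$ to be the radial projection of the mean value of $\xi$ onto a disc containing the range of the function. ∎

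### 3.3. Lower bounds

Both counterexamples come from one construction. We describe each point by its residues modulo many primes, and we let the point choose the grid that randomizes only its unfavourable residues.

Fix $\rho\in(0,1)$ and a large integer $\nu$. Let $q=q_\nu$ be the product of the first $3\nu$ primes exceeding $\nu$, and put $N_\nu=q_\nu e^{3\nu}$. The sequence $q_\nu$ is increasing. Its prime factors are $O(\nu\log\nu)$ by Chebyshev's estimate, so
$$\log q_\nu\sim3\nu\log\nu,\qquad L(N_\nu)\sim3\nu.\tag{3.6}$$

Divide $\mathbb T$ into the cells $[i/q,(i+1)/q)$. Call a prime $p\mid q$ *marked* at a point of cell $i$ if the least nonnegative residue of $i$ modulo $p$ is less than $\lfloor\rho p\rfloor$. By the Chinese remainder theorem, the marks are independent under Lebesgue measure, with probabilities
$$\rho_p=\lfloor\rho p\rfloor/p\in(\rho-1/\nu,\rho].$$
Let $z(x)$ be the number of primes marked at $x$, and let $F=\{z=\nu\}$. Since $(1+O(1/\nu))^{3\nu}$ is bounded above and below, Stirling's formula gives
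$$|F|=\Big(\tfrac{27}4\rho(1-\rho)^2\Big)^\nu e^{o(\nu)}.\tag{3.7}$$

**Lemma 3.6.**

1. For $x\in F$, let $m(x)$ be the product of the primes marked at $x$. Then $m(x)$ is odd and $m(x)\ge\nu^\nu$. If $y$ is uniform on $x+m(x)^{-1}\mathbb Z$ in $\mathbb T$, then $z(y)$ is a sum of $\nu$ independent Bernoulli variables with means $\rho_p$, $p\mid m(x)$.
2. There is a set $S\subset q^{-1}\mathbb Z/\mathbb Z$ with $F+S=\mathbb T$ and $\#S\le e^{o(\nu)}/|F|$.

*Proof.* The first two claims in (1) hold because all the primes exceed $\nu\ge2$. Adding multiples of $1/m(x)$ changes the cell index by multiples of $q/m(x)$. The residues modulo the unmarked primes stay fixed, and the residue modulo $m(x)$ takes each value once. This proves (1).

For (2), choose $\lfloor\log q/|F|\rfloor+1$ independent uniform elements of $q^{-1}\mathbb Z/\mathbb Z$. The expected number of cells not covered by the corresponding translates of $F$ is less than one. Some choice therefore covers all cells, and $\log q=e^{o(\nu)}$ by (3.6). ∎

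The next theorem is a quantitative form of Rudin's theorem. Put
$$c_0=\frac13\log\frac{648}{125\cdot6^{3/5}}=0.19017\ldots$$

**Theorem 3.7.** For every $\varepsilon>0$ there is an open set $U\subset\mathbb T$ with $|U|<\varepsilon$ such that $1_U\in W_c$ for all $c<c_0$, and
$$\limsup_{m\to\infty,\ m\text{ odd}}R_m1_U(t)=1\qquad\text{for every }t\in\mathbb T.$$

*Proof.* Take $\rho=3/5$, so that $|F|=(81/125)^\nu e^{o(\nu)}$ by (3.7). Let
$$E=\{z\le\tfrac35\nu+\nu^{2/3}\}.$$
By Lemma 3.6(1) and Chebyshev's inequality,
$$R_{m(x)}1_E(x)\ge1-\nu^{-1/3}\qquad(x\in F).\tag{3.8}$$
On the other hand, $\int6^{-z}=\prod_{p\mid q}(1-\frac56\rho_p)\le C8^{-\nu}$. By Markov's inequality, $|E|\le(6^{3/5}/8)^\nu e^{o(\nu)}$.

Let $U_\nu$ be the union of the open intervals $((i-1)/q,(i+1)/q)$ over all cells $i$ contained in $E+S$. Then $U_\nu\supset E+S$, and
$$|U_\nu|\le2\,\#S\,|E|\le e^{-3c_0\nu+o(\nu)}.$$
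Put $U=\bigcup_{\nu\ge\nu_0}U_\nu$, with $\nu_0$ so large that $|U|<\varepsilon$.

Given $t$ and $\nu\ge\nu_0$, write $t=x+\tau$ with $x\in F$ and $\tau\in S$. By (3.8),
$$R_{m(x)}1_U(t)\ge R_{m(x)}1_E(x)\ge1-\nu^{-1/3}.$$
Since $m(x)$ is odd and at least $\nu^\nu$, the upper limit equals $1$.

It remains to check the smoothness. Let $\phi_\nu$ be the indicator function of $U_\nu\setminus\bigcup_{\nu_0\le\nu'<\nu}U_{\nu'}$. It has at most $\nu q_\nu$ break points. For $c<c_0$, Lemma 2.7 with $N=N_\nu$ and (3.6) give
$$\|\phi_\nu\|_{W_c}^2\le e^{3c\nu+o(\nu)}\big(|U_\nu|+\nu e^{-3\nu}\big)\le e^{-3(c_0-c)\nu+o(\nu)}.$$
Thus $1_U=\sum\phi_\nu$ converges in $W_c$. ∎

Boundedness cannot be dropped from the last assertion of Theorem 3.5, because $\log(4/3)=0.2876\ldots$ exceeds $0.238$.

**Theorem 3.8.** There is a function $a\ge0$, belonging to $W_c$ for all $c<\log(4/3)$, such that $\limsup_mR_ma(t)=\infty$ for almost every $t$.

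*Proof.* Take $\rho=2/3$, so that $|F|=2^{-\nu}e^{o(\nu)}$. Let $\phi=2^\nu4^{-z}$. For $x\in F$, Lemma 3.6(1) gives
$$R_{m(x)}\phi(x)=2^\nu\prod_{p\mid m(x)}\big(1-\tfrac34\rho_p\big)\ge1.$$
Moreover,
$$\|\phi\|_2^2=4^\nu\prod_{p\mid q}\big(1-\tfrac{15}{16}\rho_p\big)\le C4^\nu(3/8)^{3\nu}.$$

Put $a_\nu(x)=\max_{\tau\in S}\phi(x-\tau)$. For every $t$ there is $m\ge\nu^\nu$ with $R_ma_\nu(t)\ge1$. Also
$$\|a_\nu\|_2^2\le\#S\,\|\phi\|_2^2\le(3/4)^{3\nu}e^{o(\nu)}.$$
The function $a_\nu$ is bounded by $2^\nu$ and has at most $q_\nu$ break points. Since $4e^{-3}<(3/4)^3$, Lemma 2.7 with $N=N_\nu$ gives
$$\|a_\nu\|_{W_c}^2\le(3e^c/4)^{3\nu}e^{o(\nu)}\qquad(c\le1/2).$$
Hence $a=\sum_{\nu\ge\nu_0}\nu a_\nu$ converges in $W_c$ for every $c<\log(4/3)$. For almost every $t$ the series is finite on $t+\mathbb Q$. For each $\nu\ge\nu_0$ there is then some $m\ge\nu^\nu$ with $R_ma(t)\ge\nu$. ∎

**Remark 3.9.** These results can be restated with the integral modulus of continuity. By (2.2), every scalar $a\in W_c$ with $c\le2$ satisfies
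$$\|a^\delta-a\|_2^2=O(e^{-cL(1/\delta)})\qquad(\delta\downarrow0).$$
Conversely, by (2.3), this estimate implies $a\in W_{c'}$ for all $c'<c$. So the condition
$$|U\triangle(U+\delta)|=O\Big(\exp\Big(-c\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)\Big)$$
forces $R_m1_U\to|U|$ almost everywhere when $c=0.24$, and does not when $c=0.19$.

## 4. Sampled Operator and GLT Operator

We now return to the operators of [9]. The first theorem gives a sufficient condition for the GLT property.

**Theorem 4.1.** Let $\kappa\in W_c$ with $c>0.238$. Then $T_{\kappa^t}\sim_{GLT}\kappa^t$ for almost every $t$. For these $t$, the truncations of $T_{\kappa^t}$ form a GLT sequence with symbol $\kappa^t$.

*Proof.* Fix $t$ as in Theorem 3.5. Let $\zeta$ be any trigonometric polynomial on $D$, and put $v(x)=\|\kappa(x)-\zeta(x)\|$. For each fixed $\Lambda$, Theorem 3.5(2) gives
$$R_m\big(\min(v,\Lambda)^2\big)(t)\to\int\min(v,\Lambda)^2\le\|\kappa-\zeta\|_2^2.$$
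We can therefore choose $\Lambda_m\to\infty$ so slowly that
$$\limsup_{m\to\infty}R_m\big(\min(v,\Lambda_m)^2\big)(t)\le\|\kappa-\zeta\|_2^2.\tag{4.1}$$

With $m=\lfloor\sqrt n\rfloor$, let $C_n=\{e_{l,r}\in B_n:v(l+t)\le\Lambda_m\}$. By (4.1),
$$\#(B_n\setminus C_n)=O(n/\Lambda_m^2)=o(n).$$
By (2.1),
$$\frac1n\sum_{e\in C_n}\|(T_{\kappa^t}-T_{\zeta^t})e\|^2\le\frac{mK}n\,R_m\big(\min(v,\Lambda_m)^2\big)(t).$$
Hence $Q(T_{\kappa^t}-T_{\zeta^t})\le\|\kappa-\zeta\|_2$. Each $\zeta^t$ is again a trigonometric polynomial, so letting $\zeta\to\kappa$ in $L^2(D)$ proves the first claim. The second follows from Lemma 2.4. ∎

**Example 4.2.** Let $(x_i)$ be dense in $\mathbb T$, and let $a(x)=\sum_i2^{-i}\operatorname{dist}(x,x_i)^{-1/4}$. This function is unbounded on every interval. Its Fourier coefficients are $O(|j|^{-3/4})$, so Theorem 4.1 applies to $a(x)f(\theta)$ for every $f\in X$. A continuous function need not lie in any $W_c$, however, so Theorem 4.1 complements the Riemann integrable case and does not contain it.

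The next theorem says that the constant in Theorem 4.1 cannot be lowered to $0.19$, even for orthogonal projections.

**Theorem 4.3.** There is an open set $U\subset\mathbb T$ such that $a=1_U$ lies in $W_c$ for all $c<c_0$ and has the following properties.

1. There is no $t$ for which $T_{a^t}\sim_{GLT}a^t$.
2. For almost every $t$, the truncations of $T_{a^t}$ have no asymptotic singular value distribution, so $T_{a^t}$ is not a GLT operator with any symbol.

*Proof.* Take $U$ from Theorem 3.7, with $|U|<1$. The $n$th truncation of $T_{a^t}$ is diagonal with entries $0$ and $1$, and the proportion of ones is $(mK/n)R_ma(t)$. Its upper limit is $1$ for every $t$.

If $T_{a^t}\sim_{GLT}a^t$, then Lemma 2.4 and Theorem 2.2(1) force this proportion to tend to $|U|$. This proves (1).

Since $R_ma\to|U|$ in $L^2$, a subsequence converges to $|U|$ almost everywhere. So for almost every $t$ the proportion has no limit, which proves (2). ∎

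**Corollary 4.4.** Let $c_*$ be the infimum of those $c$ for which every $\kappa\in W_c$ satisfies $T_{\kappa^t}\sim_{GLT}\kappa^t$ for almost every $t$. Then
$$0.190<c_*\le0.238.$$
In particular, square summability of the Fourier coefficients with a weight $e^{o(L(j))}$ is never sufficient. This includes every power of $\log|j|$ and every weight $\exp((\log|j|)^\beta)$ with $\beta<1$.

## 5. Application

In [9, Corollary 4.14 and Theorem 4.16], the Fourier coefficients of the symbol of a GLT operator $T$ are computed as the limits of
$$a_{jk}^{(n)}(T)=\frac1n\sum_{e\in B_n}\langle Te,T_{jk}e\rangle,$$
under a uniform integrability hypothesis on the columns of $T$. For sampled operators, this formula needs strictly more smoothness than the GLT property does.

**Theorem 5.1.**

1. Let $\kappa\in W_c$, where either $c>\log2$, or $c>0.238$ and $\kappa$ is bounded. For almost every $t$ and all $j,k$, the numbers $a_{jk}^{(n)}(T_{\kappa^t})$ converge to the $(j,k)$ Fourier coefficient of $\kappa^t$.
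2. There is a scalar $a$, lying in $W_c$ for all $c<\log(4/3)$, such that for almost every $t$,
$$T_{a^t}\sim_{GLT}a^t\qquad\text{but}\qquad\limsup_{n\to\infty}a_{00}^{(n)}(T_{a^t})=\infty.$$

*Proof.* Put $b(x)=e^{-2\pi ijx}\langle\kappa(x),e^{ik\theta}\rangle$. The inner product $\langle T_{\kappa^t}e_{l,r},T_{jk}e_{l,r}\rangle$ equals $e^{2\pi ijt}b(l+t)$ if $r+k\ge0$, and vanishes otherwise. So, for large $n$,
$$a_{jk}^{(n)}(T_{\kappa^t})=\frac{m\,(K-\max(-k,0))}{n}\,e^{2\pi ijt}R_mb(t).\tag{5.1}$$
The fraction tends to $1$, and $e^{2\pi ijt}\int b$ is the required Fourier coefficient. A fixed shift of the frequencies changes the weight by a bounded factor, so $b\in W_c$. Also $b$ is bounded when $\kappa$ is. Part (1) now follows from Theorems 3.1 and 3.5.

For (2), take $a$ from Theorem 3.8. Theorem 4.1 gives the GLT property, and (5.1) with $j=k=0$ gives the divergence. ∎

Finally, consider the diffusion problem treated in [9, Section 5],
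$$-(a(x)u'(x))'=f(x),\qquad x\in(0,1),$$
with Dirichlet boundary conditions. Put $x_{i+1/2}=(i+\frac12)/(n+1)$. The central difference matrix is
$$A_n(a)=\sum_{i=0}^na(x_{i+1/2})\,v_iv_i^T,\qquad v_i=\mathbf e_{i+1}-\mathbf e_i,$$
where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$ and $\mathbf e_0=\mathbf e_{n+1}=0$. Note that $\|A_n(1)\|\le4$. For continuous $a$, the sequence $\{A_n(a)\}_n$ is GLT with symbol $a(x)(2-2\cos\theta)$ [5].

**Theorem 5.2.** If $a\in W_c$ is a real scalar function and $c>0.238$, then for almost every $t$,
$$\{A_n(a^t)\}_n\sim_\lambda a^t(x)(2-2\cos\theta).\tag{5.2}$$
There is a coefficient $a\in W_{0.19}$, taking only the values $1$ and $2$, for which (5.2) fails for every $t$.

*Proof.* Fix $t$ as in Theorem 3.5, and let $\varepsilon>0$. For large $\nu$, the Fourier sum $a_\nu$ of $a$ over $|j|\le2^\nu$ satisfies
$$\sup_mR_m(|a-a_\nu|^\alpha)(t)\le\varepsilon^{1+\alpha}.$$
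The midpoints $x_{i+1/2}$ belong to the uniform grid with $2(n+1)$ points. So $|a^t-a_\nu^t|>\varepsilon$ at no more than $2\varepsilon(n+1)$ of them. Consequently, $A_n(a^t)-A_n(a_\nu^t)$ is the sum of a matrix of rank at most $2\varepsilon(n+1)$ and a matrix of norm at most $4\varepsilon$. Theorem 2.2 gives (5.2).

For the second claim, let $a=1+1_U$, with $U$ from Theorem 3.7 and $|U|<1$. If $m=n+1$ is odd, the midpoints form the coset $\frac12+m^{-1}\mathbb Z$ in $\mathbb T$. Hence
$$\frac1n\operatorname{tr}A_n(a^t)=2R_ma(t+\tfrac12)+O(1/n),$$
and the upper limit along these $n$ is $4$ for every $t$. All eigenvalues lie in $[0,8]$, so (5.2) would force the normalized trace to converge to $2(1+|U|)<4$. ∎

## 6. Conclusions

We have located the smoothness needed to obtain a GLT operator by sampling an $L^2$ symbol on almost every translate of the rationals. In the scale $W_c$, the critical constant is positive and lies between $0.190$ and $0.238$, well below the constant $\log2$ of the divisor bound. The same bounds hold for Riemann sums of bounded functions. For Riemann sums of unbounded functions, and for the symbol formula of [9], the critical constant lies between $\log(4/3)$ and $\log2$, so the two problems have different thresholds. We have not determined either constant exactly.
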